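# Rank Bounds for Cutting Planes Procedures from Centres of Affine Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the main theorem of Buresh-Oppenheim, Galesi, Hoory, Magen and Pitassi on the Gomory-Chvátal (GC) and Lovász-Schrijver (LS) procedures. The theorem says that a half-integral point has rank at least $\varepsilon r$ if the mod-2 equations that it leaves unfixed form an $(r,2+\varepsilon)$-boundary expander, where $r\ge1$ is an integer and $\varepsilon>0$. Our proof consists of one protection lemma, for the centre of an affine space over $\mathbb F_2$, and one induction. We recover their bounds for Tseitin formulas and random instances without loss. A second use of the lemma gives linear rank for random $k$-CNF formulas of sufficiently large constant density, for every fixed $k\ge3$.

**Key words and phrases:** Cutting Planes, Rank, Boundary Expansion, Proof Complexity

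## 1 Introduction

A cutting planes procedure approaches a 0-1 problem through a sequence of shrinking convex relaxations. Each round discards some fractional points and keeps all integral ones. When the problem has no solution, the relaxation eventually becomes empty, and the number of rounds needed is called its *rank*. To bound the rank from below, one exhibits a point that survives many rounds.

Buresh-Oppenheim, Galesi, Hoory, Magen and Pitassi [4] did this for expanding systems of mod-2 equations. They treated Gomory-Chvátal cuts and the three matrix-cut procedures of Lovász and Schrijver [10] together. In this paper we give a simpler proof of their result.

### 1.1 Results and Context

All statements hold for each of GC, $\mathrm{LS}_0$, LS and $\mathrm{LS}_+$. The first two are Theorem 4.7 and Corollary 4.10 of [4].

**Result 1:** Let $r\ge1$ be an integer, $\varepsilon>0$ and $w\in\{0,\frac12,1\}^n$. If a system of mod-2 equations is an $(r,2+\varepsilon)$-boundary expander at $w$, then $w$ survives $\lceil\varepsilon r\rceil$ rounds.

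**Result 2:** For a graph of odd order $N$ and edge expansion $c$, the rank of the Tseitin formula is at least $(c-2)N/2$. For fixed $k\ge5$ and sufficiently large constant $\Delta$, a random system of $\Delta n$ equations or clauses of width $k$ on $n$ variables has rank $\Omega(n)$ with high probability.

The proof in [4] uses a game in which coordinates are rounded one at a time. When some equations lose their expansion, a second kind of move assigns all of their variables. One must then construct satisfying assignments, show that they average to the current point, re-establish expansion in the remaining graph with a smaller radius, and finally divide the lost boundary between the two players. Dash and Dubey [7] follow the same scheme for split cuts. Fleming et al. [8] also maintain expansion under restrictions, in their bound for semantic cutting planes at expansion above 3.

We never assign the variables of the troublesome equations. We keep those equations as constraints and follow the *centre* of their solution space. This centre depends only on the implied equations with at most one variable. Hence a subsystem that already accounts for the implied equations with two variables can be enlarged, after one more variable is set, without moving the centre. This observation replaces the game and all four steps above. Expansion enters only at the end, in a count made in the original system.

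Several ingredients have earlier sources. The parity argument in Lemma 3.1 is that of [4, Lemma 3.1], which builds on [5]. Moment matrices go back to [10], and $\mathrm{LS}_+$ lower bounds based on the solutions of a small subsystem appear in [1, 12, 14]. Grouping variables according to implied two-variable equations appears in [12, 11]. Taking a maximal troublesome set is the closure idea of [2], and is also a step in [4]. Our contribution is a protection lemma for arbitrary affine spaces that covers all four procedures, together with a closure for which the induction is immediate.

The sums-of-squares bounds of Grigoriev [9] and Schoenebeck [11] give another short route to linear rank for the LS procedures. They do not address GC, and they do not give the constant in Result 1 for large $\varepsilon$. Combining their construction with our lemma gives the following supplement.

**Result 3:** Let $k\ge3$, $r\ge2$ and $c>0$. An unsatisfiable $(r,c)$-boundary expander whose equations have at most $k$ variables has rank greater than $cr/2-k$. Consequently, the bounds for random instances in Result 2 hold for every fixed $k\ge3$.

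For the LS procedures, linear rank at $k\ge3$ is due to [1]. We have not seen the GC case stated; see [13] for related GC integrality gaps.

Section 2 fixes the definitions, and Section 3 proves the protection lemma. Section 4 proves Results 1 and 2. Section 5, on which nothing else depends, proves Result 3.

## 2 Definitions and Background

**Polytopes and rank:** A clause is represented by the inequality saying that its literals add up to at least 1, with $\neg x_i$ read as $1-x_i$. A mod-2 equation is represented by the clauses that exclude its falsifying assignments. For a system $F$ of clauses or equations, $P_F$ is the set of points of $[0,1]^n$ that satisfy these inequalities. We use the geometric description of the procedures, as in [4, Section 2.1].

**Definition 2.1.** Let $Q\subseteq[0,1]^n$ be convex, and let $\overline Q=\{\lambda(1,y):\lambda\ge0,\ y\in Q\}$. One round replaces $Q$ by the convex set $Q'$ of points $x\in Q$ with the following property.

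- For GC: whenever $a\in\mathbb Z^n$ and $\langle a,y\rangle\ge\beta$ for all $y\in Q$, we have $\langle a,x\rangle\ge\lceil\beta\rceil$.
- For $\mathrm{LS}_0$: some matrix $Y$, indexed by $0,\dots,n$, satisfies $Ye_0=Y^Te_0=\operatorname{diag}(Y)=(1,x)$ and $Ye_i,\ Ye_0-Ye_i\in\overline Q$ for $1\le i\le n$.
- For LS the matrix must also be symmetric, and for $\mathrm{LS}_+$ symmetric and positive semidefinite.

Put $Q^{(0)}=Q$ and $Q^{(s+1)}=(Q^{(s)})'$. The *rank of a point* $x$ is the least $s$ with $x\notin P_F^{(s)}$, or infinity if there is none. The *rank* of an unsatisfiable $F$ is the least $s$ with $P_F^{(s)}=\emptyset$.

**Expansion:** For $w\in\{0,\frac12,1\}^n$, let $E(w)$ be the set of variables with value $\frac12$. An equation is *fixed* if it has no variable in $E(w)$ and $w$ satisfies it.

**Definition 2.2.** For a set $S$ of unfixed equations, $\partial S$ is the set of variables in $E(w)$ that occur in exactly one member of $S$. We call $F$ an *$(r,c)$-boundary expander at $w$* if $|\partial S|\ge c|S|$ for every such $S\subseteq F$ with $|S|\le r$. If $w$ is not mentioned, it is the all-$\frac12$ point.

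This is the condition that [4] places on the graph $G_F(w)$.

**Affine spaces:** We identify $\mathbb F_2^n$ with $\{0,1\}^n$. The *centre* $\mu(A)$ of a nonempty affine space $A\subseteq\mathbb F_2^n$ is the average of its points in $\mathbb R^n$. The *slices* of $A$ are the nonempty sets among $A_{i,b}=\{z\in A:z_i=b\}$.

A mod-2 sum of coordinates is either constant or unbiased on $A$. In particular, $\mu(A)$ is $\frac12$ on every nonconstant coordinate. By linear algebra, a system is unsolvable exactly when some subset of it sums to $0=1$, and a solvable system implies $x_j=b$ exactly when some subset sums to that equation. We record the consequence.

**Fact 2.3.** *The subset sums of a system that have at most one variable determine whether the system is solvable and, if it is, the centre of its solution space.*

## 3 Protecting Centres

**Lemma 3.1 (Slice Lemma).** *Let $Q\subseteq[0,1]^n$ be convex and let $A\subseteq\mathbb F_2^n$ be a nonempty affine space. If the centre of every slice of $A$ lies in $Q$, then $\mu(A)\in Q'$ for each of the four procedures.*

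*Proof.* Let $z$ be uniform on $A$ and let $x=\mu(A)$. Then $x\in Q$, since $x$ is a convex combination of centres of slices.

For the LS procedures take $Y=\mathbb E[(1,z)(1,z)^T]$. This matrix is symmetric and positive semidefinite, and its zeroth column and diagonal equal $(1,x)$. The vectors
$$Ye_i=\Pr[z_i=1]\,(1,\mu(A_{i,1})),\qquad Ye_0-Ye_i=\Pr[z_i=0]\,(1,\mu(A_{i,0}))$$
lie in $\overline Q$, where a term of probability zero is read as the zero vector.

For GC, let $a\in\mathbb Z^n$ and suppose that $\langle a,y\rangle\ge\beta$ on $Q$. If $\langle a,x\rangle$ is an integer, we are done. Otherwise $\sum_{j\in E(x)}a_j$ is odd. Call $i,j\in E(x)$ equivalent if $z_i\oplus z_j$ is constant. Choose a class $C$ with $\sum_{j\in C}a_j$ odd, and choose $i\in C$.

The bit $z_i$ determines $z_j$ for $j\in C$. It is independent of $z_j$ for $j\in E(x)\setminus C$, because $z_i$, $z_j$ and $z_i\oplus z_j$ are then all unbiased. So the points $\mu(A_{i,0}),\mu(A_{i,1})\in Q$ are integral on $C$ and agree with $x$ elsewhere. Their inner products with $a$ are therefore integers, and hence at least $\lceil\beta\rceil$. Since $x$ is their midpoint, $\langle a,x\rangle\ge\lceil\beta\rceil$. ∎

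## 4 Expanding Equations

Fix a system $F$ of mod-2 equations and a point $w\in\{0,\frac12,1\}^n$. We treat the integral coordinates of $w$ as constants. Thus "variable" means a member of $E(w)$, and all 0-1 vectors below agree with $w$ outside $E(w)$. These vectors satisfy the fixed equations, so "set of equations" will mean a set of unfixed equations of $F$.

For a set $S$ of equations and a 0-1 assignment $\rho$ to a set $I$ of variables, let $A(S,\rho)$ be the affine space of solutions of $S$ that extend $\rho$.

**Definition 4.1.** A set of equations is *$I$-short* if its mod-2 sum has at most two variables outside $I$. An *$I$-core* is a union of $I$-short sets, possibly empty.

**Lemma 4.2.** *Let $r,t\ge1$ be integers. Suppose that*

1. *no nonempty set of at most $r$ equations is $\emptyset$-short, and*
2. *when $|I|<t$, no $I$-core of size $r$ is contained in an $I$-core of size $r+1$.*

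*Then $w\in P_F^{(t)}$.*

*Proof.* We prove the following statement by induction on $s\ge1$.

> Let $|I|\le t-s$, let $\rho$ be an assignment to $I$, and let $S$ be inclusion-maximal among the $I$-cores of size at most $r$. If $A(S,\rho)$ is nonempty, then its centre lies in $P_F^{(s)}$.

The lemma is the case $s=t$, $I=\emptyset$. There $S=\emptyset$ by condition 1, so the centre is $w$.

Every slice of $A(S,\rho)$ has the form $A(S,\rho')$, where $\rho'$ extends $\rho$ to a set $I'$ with at most one more variable. Let $y$ be the centre of such a slice. By Lemma 3.1 it suffices to show that $y\in P_F^{(s-1)}$.

Consider any $T\supseteq S$ with $|T|\le r$ or $|T|=|S|+1$. Every $I$-short set $U\subseteq T$ is contained in $S$. Otherwise $S\cup U$ would be a larger $I$-core, contradicting maximality if its size is at most $r$, and condition 2 if not. Now a subset of $T$ whose sum has at most one variable after substituting $\rho'$ is $I$-short, so it is a subset of $S$. By Fact 2.3,
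$$A(T,\rho')\text{ is nonempty and has centre }y.\tag{4.1}$$

If $s=1$, take $T=S\cup\{f\}$ for each equation $f$ in turn. By (4.1), $y$ is an average of 0-1 solutions of $f$, so it satisfies the inequalities representing $f$. Hence $y\in P_F$.

If $s>1$, note that $S$ is also an $I'$-core. Extend it to a set $T$ that is maximal among the $I'$-cores of size at most $r$. Then (4.1) and the induction hypothesis give $y\in P_F^{(s-1)}$. ∎

To check condition 2, we use the following observation:
$$\text{each equation of an $I$-core $S$ has at most two variables in }\partial S\setminus I.\tag{4.2}$$
Indeed, the equation belongs to an $I$-short subset of $S$, and its variables in $\partial S$ cannot cancel in the sum of that subset.

**Theorem 4.3.** *Let $r\ge1$ be an integer and let $\varepsilon>0$. If $F$ is an $(r,2+\varepsilon)$-boundary expander at $w$, then $w\in P_F^{(\lceil\varepsilon r\rceil)}$ for each of the four procedures. In particular, the rank of $w$ exceeds $\varepsilon r$.*

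*Proof.* Apply Lemma 4.2 with $t=\lceil\varepsilon r\rceil$. Condition 1 holds because a nonempty set of at most $r$ equations has more than two boundary variables. For condition 2, an $I$-core $S$ of size $r$ satisfies $(2+\varepsilon)r\le|\partial S|\le|I|+2r$ by (4.2), so $|I|\ge t$. ∎

We turn to the applications. The *Tseitin formula* of a graph $H$ of odd order $N\ge3$ has a variable for each edge. For each vertex it has an equation saying that the incident variables sum to 1 mod 2. These equations sum to $0=1$, so the formula is unsatisfiable. The *edge expansion* of $H$ is the largest $c$ such that at least $c|S|$ edges leave every set $S$ of at most $N/2$ vertices.

In a *random* system of width $k$, the constraints are drawn independently and uniformly from all equations, or from all clauses, on exactly $k$ of the $n$ variables.

**Corollary 4.4.** *For each of the four procedures:*

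1. *If $H$ has odd order $N\ge3$ and edge expansion $c$, its Tseitin formula has rank at least $(c-2)N/2$.*
2. *For fixed $k\ge5$ and $\Delta>1$, a random system of $\Delta n$ equations of width $k$ is unsatisfiable and has rank $\Omega(n)$, with probability $1-o(1)$.*
3. *The same holds for $\Delta n$ random clauses of width $k$, for fixed $k\ge5$ and $\Delta>2^k\ln2$.*

*Proof.* Let $w$ be the all-$\frac12$ point.

(1) Write $N=2r+1$ and assume $c>2$. Identify vertices with their equations, so that $\partial S$ is the set of edges leaving $S$. Theorem 4.3 already gives rank greater than $(c-2)(N-1)/2$. To replace $N-1$ by $N$, we apply Lemma 4.2 with $t=\lceil(c-2)N/2\rceil-1$. Since $c$ is a fraction with denominator at most $r$, we have $c\ge2+1/r$, and so $t\ge1$. Condition 1 holds as before.

Suppose that $S$ and $T=S\cup\{v\}$ are $I$-cores of sizes $r$ and $r+1$. The sets $S$, $\{v\}$ and the complement of $T$ partition the vertices into parts of size at most $r$. Hence at least $cN/2$ edges join different parts. Each such edge either lies in $\partial S$, or lies in $\partial T$ and meets $v$. By (4.2), at most $2r+2=N+1$ of them are outside $I$. Thus $|I|\ge(c-2)N/2-1$, that is, $|I|\ge t$. Condition 2 follows, so $P_F^{(t)}\ne\emptyset$ and the rank is at least $t+1$.

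(2) The expected number of solutions is $2^{n-\Delta n}=o(1)$. Expansion follows from a standard union bound (compare [6]), which we give for all $k\ge3$. Put $\gamma=k-\frac54$. For $1\le s\le n/k$, the probability that some $s$ equations involve at most $\gamma s$ variables is at most
$$\binom{\Delta n}{s}\binom{n}{\lfloor\gamma s\rfloor}\Big(\frac{\gamma s}{n}\Big)^{ks}\le\Big(K\,(s/n)^{1/4}\Big)^s,\qquad K=e^{1+\gamma}\gamma^{5/4}\Delta .$$
Choose $0<\alpha\le1/k$ with $K\alpha^{1/4}\le\frac12$. For $s\le\alpha n$ the bound is at most $2^{-s}$, and for each fixed $s$ it tends to zero. Its sum over $s\le\alpha n$ is therefore $o(1)$.

If $s$ equations involve more than $\gamma s$ variables, then at least $2\gamma s-ks=(k-\frac52)s$ variables occur exactly once. So with probability $1-o(1)$,
$$F\text{ is an }(\lfloor\alpha n\rfloor,\ k-\tfrac52)\text{-boundary expander.}\tag{4.3}$$
For $k\ge5$, Theorem 4.3 applies with $\varepsilon=\frac12$.

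(3) The random formula $C$ has $2^n(1-2^{-k})^{\Delta n}=o(1)$ satisfying assignments in expectation. As in [4], replace each clause by the equation saying that an odd number of its literals are true. This gives a random system $F$ of equations. Each original clause is among the clauses representing its equation, so $P_F\subseteq P_C$. A round of any of the procedures preserves inclusion, and the bound follows from (2). ∎

## 5 Weakly Expanding Equations

When the expansion is at most 2, the count (4.2) no longer bounds the size of a core. We can instead keep the short sums themselves, drawing them from the family of derived equations used in [9, 11]. The closure property of this family comes from the width argument of [3]. In this section $w$ is the all-$\frac12$ point, and we use the notation $A(S,\rho)$ for arbitrary systems $S$.

**Theorem 5.1.** *Let $k\ge3$, $r\ge2$ and $c>0$. Let $F$ be an $(r,c)$-boundary expander whose equations have at most $k$ variables. Then, for each of the four procedures, $P_F^{(t)}\neq\emptyset$ for every integer $t$ with $0\le t\le cr/2-k$.*

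*Proof.* Let $D$ be the set of sums of at most $r/2$ equations of $F$. It contains $F$ and, by expansion, does not contain $0=1$. For $|I|\le t$, let $D_I$ consist of the members of $D$ with at most two variables outside $I$. We need two properties.

(a) *If some members of $D$ involve at most $t+k$ variables altogether, then their sum is in $D$.*

It is enough to treat two members. Their sum is the sum of a set $U\subseteq F$ with $|U|\le r$. Then $c|U|\le|\partial U|\le t+k\le cr/2$, so $|U|\le r/2$.

(b) *If a sum of members of $D_I$ has at most two variables outside $I$, then it is in $D_I$.*

Two summands that share a variable outside $I$ involve at most $t+3$ variables. By (a) their sum is in $D_I$, and we replace them by it. When no such pair remains, nothing cancels outside $I$. The summands then involve at most $t+2$ variables altogether, and (a) applies.

We show by induction on $s\ge0$ that if $|I|\le t-s$, $\rho$ is an assignment to $I$, and $A=A(D_I,\rho)$ is nonempty, then $\mu(A)\in P_F^{(s)}$. This suffices, since $D_\emptyset$ is solvable by (b).

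Let $s=0$ and $f\in F$. If two variables of $f$ are nonconstant on $A$, then every clause of $f$ has two literals of value $\frac12$ at $\mu(A)$, so its inequality holds. Otherwise, consider the variables $x_j\notin I$ of $f$ that are constant on $A$. For each of them, linear algebra and (b) give an equation $g_j\in D_I$ whose only variable outside $I$ is $x_j$. By (a), $f+\sum_jg_j$ is in $D$. It has at most one variable outside $I$, so it is in $D_I$. Thus $f$ holds throughout $A$, and again its inequalities hold at $\mu(A)$.

Let $s>0$ and consider a slice $A(D_I,\rho')$, where the domain $I'$ of $\rho'$ has at most one variable more than $I$. We have $D_I\subseteq D_{I'}$. A sum of members of $D_{I'}$ with at most one variable outside $I'$ lies in $D$ by (b), and hence in $D_I$. By Fact 2.3, $A(D_{I'},\rho')$ is nonempty and has the same centre as the slice. That centre lies in $P_F^{(s-1)}$ by induction, and Lemma 3.1 completes the step. ∎

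Together with (4.3), this extends parts (2) and (3) of Corollary 4.4 to all fixed $k\ge3$. It also gives linear rank for Tseitin formulas on graphs of bounded degree whose edge expansion is bounded away from zero.

## 6 Open Questions

For $(r,c)$-boundary expanders of bounded width, our two bounds are roughly $(c-2)r$ and $cr/2$. Is the rank always at least $(c-o(1))r$? The GC half of Lemma 3.1 depends on centres being half-integral. Is there an equally simple lemma for equations modulo an odd prime?
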